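\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\st}{\preceq_{\rm st}}
\newcommand{\lr}{\preceq_{\rm lr}}

\title{A Nearly Instance-Optimal Sub-Sampling Algorithm for Best-Arm Identification in Unknown Monotone Likelihood Ratio Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperparameter configurations are compared through noisy losses whose distribution is unknown. We determine what this ignorance costs when the goal is to identify the best of $K$ configurations. Assume that evaluations are i.i.d.\ and that the best configuration dominates each of the others in the likelihood ratio order. Let $H$ be the sum of the inverse squared Hellinger distances to the best one. Even an oracle that knows all $K$ distributions up to a permutation needs $\Omega(H)$ evaluations. We propose a rank-based algorithm, Ordered Sub-Sampling (OSS), which is told nothing about the distributions and needs $O(H\sqrt{\log H\log\log H})$ evaluations in expectation at any fixed confidence level. We prove that no algorithm that is correct on the whole class can guarantee a factor of smaller order. With a fixed budget and a constant error probability, $O(B\sqrt{\log B\log\log K})$ evaluations match an oracle with budget $B$, and $\Omega(B\sqrt{\log B})$ are necessary once $B$ exceeds a constant multiple of $K^2$.
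\end{abstract}

\section{Introduction}

Hyperparameter optimization (HPO) alternates between proposing configurations and evaluating them, and evaluation takes most of the computation. Since the validation loss of a configuration changes with the initialization, evaluation is commonly treated as a multi-armed bandit problem \citep{jt16,li18}. The sharpest bandit algorithms are tuned to a known family of distributions. Validation losses come with no such family: they can be skewed, clipped, discrete or heavy-tailed.

\citet{huang20} therefore argued for one comparison criterion that serves all distributions. Their Sub-Sampling (SS) algorithm, which builds on \citet{chan20}, compares means of sub-samples. They analyze its asymptotic cumulative regret in exponential families, and they report that it finds the best configuration more reliably than Successive Halving (SH) in simulations. This leaves a basic question. Can a single criterion find the best configuration nearly as fast as a procedure that knows the distributions, at finite sample sizes and outside exponential families?

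In this paper we answer the question for instances whose best configuration dominates the others in the likelihood ratio order. This class contains all one-parameter exponential families, all location families with log-concave noise, and all their monotone transformations. It requires no moments, and its families generally have no sufficient statistic of fixed dimension. Our benchmark is an oracle that knows the $K$ distributions exactly, but not which configuration has which. At a fixed confidence level, the best achievable ratio between the cost of a single algorithm and the cost of the oracle has order
\[
\sqrt{\log H\,\log\log H},
\]
where $H$ is the Hellinger complexity of the instance. The upper bound holds on every instance of the class, with a constant that depends neither on $K$ nor on the distributions. The lower bound holds for every algorithm, on a sequence of instances with $H\to\infty$.

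The criterion that attains this ratio is simple. Pool the losses of two configurations and sort them. For each $b$, record the imbalance between the two configurations among the best $b$ losses and among the worst $b$. Then add up the signed squares of these imbalances. Section~\ref{sec:oss} gives the algorithm and Section~\ref{sec:theory} states the results.

\section{Related Work}

We review three lines of work and explain what each leaves open.

\subsection{Successive Halving and Elimination}
SH and exponential-gap elimination \citep{karnin13} compare sample means, as does lil'UCB \citep{jamieson14}. For sub-Gaussian arms of known scale, the last two identify the best arm with the sum of the inverse squared mean gaps as their sample complexity, up to an iterated logarithm. This factor is necessary for two arms \citep{farrell64}. For Gaussian arms, \citet{aronow26} recently refined the picture by resolving the gap-entropy conjecture. Lower bounds for instances known up to a permutation are due to \citet{simchowitz17}. Fixed-budget error exponents are studied by \citet{degenne23} in exponential families and by \citet{barrier23} in nonparametric models.

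Mean gaps can greatly overstate the difficulty of an instance. Two uniform laws shifted by $\gamma$ can be told apart with $O(1/\gamma)$ observations, while their sample means need order $1/\gamma^2$. On the other hand, some assumption is needed, since the best mean cannot be identified in finite expected time over unrestricted distributions \citep{glynn15}.

\subsection{Sub-Sampling and Other Distribution-Free Methods}
Sub-sample comparisons attain the optimal asymptotic regret in one-parameter exponential families without knowing the family \citep{chan20,baudry20}. These results do not address identification at finite sample sizes. Quantile methods \citep{howard22} need no moments, but they describe a distribution through a threshold. Even the best threshold can lose a logarithmic factor in squared Hellinger distance \citep{pensia24}. Treating pairs of observations as duels gives bounds in terms of pairwise winning probabilities \citep{maiti24}, which again have order $1/\gamma^2$ in the uniform example.

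\subsection{Tests against Monotone Alternatives}
Rank tests with data-driven scores are developed by \citet{behnen89}. \citet{compton25} study when Hellinger two-point rates can be attained, up to polylogarithmic factors, in location estimation. The closest result to ours is that of \citet{wei19}. They show that the squared testing radius of the monotone cone in the $n$-dimensional Gaussian sequence model has order $\sqrt{\log n}$. The same geometry is responsible for our rate. In our problem, however, both distributions are unknown, the observations can be far from Gaussian, and $K$ configurations are sampled adaptively. To our knowledge, no instance-wise guarantee over all likelihood ratio ordered instances was available for best-arm identification.

\section{Best-Arm Identification for HPO}\label{sec:model}

There are $K\ge2$ configurations. Evaluating configuration $k$ returns an independent loss with law $P_k$ on $\mathbb R$, and smaller losses are better. A policy chooses evaluations sequentially, possibly at random. It stops after $\tau$ evaluations and returns a configuration $\hat k$. It has \emph{budget} $B$ if $\tau\le B$ always.

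Write $P\st Q$ if $P((-\infty,y])\ge Q((-\infty,y])$ for all $y$. Write $P\lr Q$ if $dP/d(P+Q)$ has a nonincreasing version; this implies $P\st Q$. We use two classes of instances.
\begin{itemize}
\item $\mathcal S$: there is a configuration $*$ with $P_*\st P_k$ and $P_*\ne P_k$ for all $k\ne *$.
\item $\mathcal L\subset\mathcal S$: in addition, $P_*\lr P_k$ for all $k\neq *$.
\end{itemize}
The other configurations need not be comparable with each other. The exponential family of \citet{huang20} gives instances in $\mathcal L$ when the dispersion is common to all configurations and the best one is unique. Normal laws with unequal variances are not ordered, and we do not cover them. A policy is \emph{$\delta$-correct} on a class if $\PP(\tau<\infty,\hat k=*)\ge1-\delta$ for every instance in it.

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. For independent $Y\sim P$ and $Y'\sim Q$, let $\Delta(P,Q)=\PP(Y<Y')+\frac12\PP(Y=Y')-\frac12$. Put $h_k=h(P_*,P_k)$, $\Delta_k=\Delta(P_*,P_k)$ and
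\[
H=\sum_{k\ne*}h_k^{-2},\qquad H_\Delta=\sum_{k\ne*}\Delta_k^{-2}.
\]
Both are at least $K-1$. For $x\ge1$ and $0<\delta\le1/10$, define
\[
\ell(x,\delta)=\log(1/\delta)+\log\log(4x),\qquad
\psi(x,\delta)=\ell(x,\delta)+\sqrt{\ell(x,\delta)\log(4x)}.
\]
An \emph{oracle} is a policy that may depend on the multiset $\{P_1,\dots,P_K\}$. Its error probability and expected cost are averaged over a uniformly random assignment of these laws to the configurations. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Proposed Ordered Sub-Sampling for Hyperparameter Evaluation}\label{sec:oss}

We first describe a \emph{duel}, in which configuration $i$ challenges configuration $k$. It has a sample size $n\ge2$ and a confidence parameter $\lambda\ge10$. Draw $n$ independent fair signs. For each sign $+1$ evaluate $i$, and for each sign $-1$ evaluate $k$. Sort the $n$ losses in increasing order, breaking ties uniformly at random, and let $\sigma_{(1)},\dots,\sigma_{(n)}$ be the signs in this order. The sub-samples of the best $b$ and the worst $b$ losses give
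\[
A_b=\frac1b\sum_{t=1}^b\sigma_{(t)},\qquad
A'_b=-\frac1b\sum_{t=n-b+1}^n\sigma_{(t)},\qquad 1\le b\le n.
\]
Positive values favor $i$. Set
\begin{equation}\label{eq:stat}
V=\sum_{b=1}^n\big(A_b|A_b|+A'_b|A'_b|\big),\qquad
W=n^{-3/2}\sum_{b=1}^{n-1}bA_b .
\end{equation}
We say that $i$ \emph{beats} $k$ if
\[
V>q:=64\sqrt{\lambda\log(en)}+512\lambda\qquad\text{or}\qquad W>4\sqrt\lambda .
\]
The main criterion is $V$. The squares collect evidence from all quantile scales, and the signs center the statistic and make it monotone in the stochastic order. The statistic $W$ is Wilcoxon's, included so that the classical rate is retained for laws such as the normal.

Algorithm~\ref{alg:oss} organizes the duels. As in exponential-gap elimination \citep{karnin13}, it finds a leader by median elimination. We use the following guarantee of \citet{evendar06}: given $s$ arms with i.i.d.\ rewards in $\{0,1\}$, median elimination makes at most $Cs$ pulls and, with probability at least $0.99$, returns an arm whose mean is within $0.01$ of the largest. Here the leader only needs to beat most of the pool, so the inferior configurations need no ordering.

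\begin{algorithm}[ht]
\caption{Ordered Sub-Sampling (one run)}\label{alg:oss}
\textbf{Input:} Configurations $1,\dots,K$; confidence $\delta$; initial size $n_0\ge2$ (default $2$).\\
\textbf{Output:} One configuration.
\begin{algorithmic}[1]
\STATE $S=\{1,\dots,K\}$, level $j=0$.
\WHILE{$|S|>1$}
\STATE In this round, every duel uses fresh evaluations, with parameters
$n_j=2^jn_0$ and $\lambda_j=10+\log\big((j+1)^2\log_2(2K)/\delta\big)$.
\STATE Select a leader $\zeta\in S$ by median elimination. A pull of $i$ lets it challenge a uniformly random $k\in S\setminus\{i\}$, with reward $1$ if $i$ beats $k$ and $0$ otherwise.
\STATE Let $\zeta$ challenge every other member of $S$, and remove those that it beats.
\IF{fewer than half of the challenged configurations were removed}
\STATE $j=j+1$.
\ENDIF
\ENDWHILE
\STATE Return the member of $S$.
\end{algorithmic}
\end{algorithm}

A run that has removed the best configuration may never stop. To bound the expected cost we use the interleaving device of \citet{chen15}. The policy OSS$(\delta)$ operates independent runs $i=1,2,\dots$ with confidence $2^{-i}\delta$ and $n_0=2$. Run $i$ makes its evaluations at the odd multiples of $2^{i-1}$, and the first answer produced is returned.

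\section{Theoretical Results}\label{sec:theory}

All proofs are in the Appendix. The first result says that a duel is valid under stochastic order alone, and nearly as powerful as the likelihood ratio test under likelihood ratio order.

\begin{lemma}\label{lem:duel}
There is an absolute constant $C_0$ with the following property. Let a configuration with law $P$ challenge one with law $Q$, where $n\ge2$ and $\lambda\ge10$.
\begin{enumerate}
\item[(a)] If $Q\st P$, it wins with probability at most $9e^{-\lambda}$.
\item[(b)] If $P\lr Q$ and $nh^2(P,Q)\ge C_0\big(\lambda+\sqrt{\lambda\log(en)}\big)$, it wins with probability at least $0.999$.
\item[(c)] If $P\st Q$ and $n\Delta^2(P,Q)\ge C_0\lambda$, it wins with probability at least $0.999$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
For $\delta\le1/10$, OSS$(\delta)$ is $\delta$-correct on $\mathcal S$. On every instance in $\mathcal L$,
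\[
\E\tau\le C\,H\,\psi(H,\delta).
\]
On every instance in $\mathcal S$, it also satisfies $\E\tau\le C\,H_\Delta\,\ell(H_\Delta,\delta)$.
\end{theorem}

For normal losses with a common variance, $\Delta_k$ and $h_k$ have the same order, so the second bound is the familiar one with an iterated logarithm. The next result shows that $H$ is a lower bound on every instance. It is a Hellinger version of the argument of \citet{simchowitz17}.

\begin{proposition}\label{prop:oracle}
On every instance in $\mathcal S$, an oracle that returns $*$ with probability at least $2/3$ has $\E\tau\ge H/1728$.
\end{proposition}

The factor $\psi$ between these bounds is unavoidable, including its dependence on $\delta$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $d_0$ such that the following holds. Let $\delta\le1/10$, let $d\ge d_0$ be an integer, and let $2\le K\le4^d$. For every policy that is $\delta$-correct on $\mathcal L$, there is an instance in $\mathcal L$ with $4^d\le H\le5^d$ on which
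\[
\E\tau\ge c\,H\,\psi(H,\delta).
\]
On this instance, an oracle attains error probability at most $\delta$ with budget $CH\log(1/\delta)$.
\end{theorem}

The three results together determine the cost of not knowing the distributions.

\begin{corollary}\label{cor:price}
Fix $\delta\le1/10$. Let $B^*$ be the infimum of the expected cost over oracles that return $*$ with probability at least $1-\delta$. There are constants $c_\delta,C_\delta>0$, depending only on $\delta$, such that OSS$(\delta)$ satisfies
\[
\E\tau\le C_\delta B^*\sqrt{\log(4H)\log\log(4H)}
\]
on every instance in $\mathcal L$. For every $K$ and every policy that is $\delta$-correct on $\mathcal L$, the reverse inequality holds with $c_\delta$ on instances in $\mathcal L$ with arbitrarily large $H$.
\end{corollary}

In HPO the budget is often fixed in advance. The policy then need not certify its answer, and the factor can be smaller.

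\begin{theorem}\label{thm:budget}
\begin{enumerate}
\item[(a)] For all $K\ge2$ and $B\ge1$, there is a policy with budget at most
\[
CB\sqrt{\log(4B)\log\log(4K)}
\]
with the following property. On every instance in $\mathcal L$ where some oracle with budget $B$ errs with probability at most $1/3$, it errs with probability at most $0.01$.
\item[(b)] Let $B\ge CK^2$. Every policy with budget at most $cB\sqrt{\log B}$ errs with probability above $0.4$ on some instance in $\mathcal L$ where an oracle with budget $B$ errs with probability at most $0.01$.
\end{enumerate}
\end{theorem}

For fixed $K$, the fixed-budget factor therefore has exact order $\sqrt{\log B}$. Finally, likelihood ratio order cannot be weakened to stochastic order in any of these comparisons with the oracle.

\begin{proposition}\label{prop:st}
Let $K=2$. Every policy with a finite budget errs with probability above $0.4$ on some instance in $\mathcal S$ where an oracle with budget one never errs.
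\end{proposition}

\noindent\textbf{OSS vs SH.}
Let $P_1$ be uniform on $(0,1)$ and $P_2$ uniform on $(\gamma,1+\gamma)$, so that $H=1/\gamma$. With two configurations, SH compares two sample means. By the central limit theorem, its error tends to $1/2$ as $\gamma\to0$ if its budget is $o(\gamma^{-2})$. At fixed $\delta$, OSS needs only $O\big(\gamma^{-1}\sqrt{\log(1/\gamma)\log\log(1/\gamma)}\big)$ evaluations. Its behavior is also unchanged by any strictly increasing transformation of the losses.

\section{Conclusions}

We have shown that one rank-based criterion identifies the best configuration nearly as fast as an oracle on every instance with a likelihood ratio dominant configuration. At a fixed confidence level it loses a factor of order $\sqrt{\log H\log\log H}$, and no algorithm that is correct on the whole class can guarantee less.

Several questions remain. With a fixed budget and growing $K$, our bounds differ by $\sqrt{\log\log K}$. Our comparison with the oracle is made at constant error probability and does not assert optimal error exponents. The model treats repeated evaluations as i.i.d., so it does not cover learning curves that cross. We have also made no effort to optimize constants, and we make no empirical claims.

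\appendix

\section{Proof of Lemma \ref{lem:duel}}

Write $Z=(A_1,\dots,A_n,A'_1,\dots,A'_n)=T\sigma_{(\cdot)}$, where $T:\mathbb R^n\to\mathbb R^{2n}$ is linear. Hardy's inequality $\sum_b(b^{-1}\sum_{t\le b}x_t)^2\le4\sum_tx_t^2$ gives $\|T\|^2\le8$. Both $V$ and $W$ are nondecreasing in every coordinate of $Z$. Moreover, $W=\langle w,Z\rangle$ for a vector $w\ge0$ with $\|w\|\le1$.

\paragraph{Step 1: a coupling.}
Let $\bar P=(P+Q)/2$ have distribution function $\bar F$. Replace each loss $Y$ by $U=\bar F(Y-)+\xi\bar P(\{Y\})$, where $\xi$ is an independent uniform variable that breaks ties. Almost surely this preserves the order. The pairs $(U_t,\sigma_t)$ are i.i.d., and $U_t$ is uniform on $(0,1)$. Put
\[
m(u)=\frac{dP}{d\bar P}\big(\bar F^{-1}(u)\big)-1\in[-1,1],\qquad G(u)=\int_0^um .
\]
Given $\sigma_t=\pm1$, the variable $U_t$ has density $1\pm m$ and distribution function $u\pm G(u)$. In particular, $\E[\sigma_t\mid U_t]=m(U_t)$ and $G(1)=0$.

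The value $2G(\bar F(y))$ is the difference of the distribution functions of $P$ and $Q$ at $y$, and $G$ is linear across the jumps of $\bar F$. Hence $G\ge0$ if $P\st Q$, and $G\le0$ if $Q\st P$. If $P\lr Q$, then $m$ is nonincreasing. We also have
\begin{equation}\label{eq:gaps}
h^2=\int_0^1\big(1-\sqrt{1-m^2}\big)\le\int_0^1m^2,\qquad
\Delta=\int_0^1(u+G)(1-m)\,du-\frac12=2\int_0^1G .
\end{equation}
The second identity shows that $\Delta_k>0$ on $\mathcal S$.

Set $U_t^0=U_t+\sigma_tG(U_t)$. Given $\sigma_t$ this variable is uniform, so the signs sorted by $U^0$ are i.i.d.\ and fair. Let $Z^0,V^0,W^0$ be the statistics computed from that order. Suppose $G\ge0$. Passing from $U^0$ to $U$ moves the points with sign $+1$ to the left and those with sign $-1$ to the right. Each such move can only increase the sum of the first $b$ signs, for every $b$, and it preserves the total. The case $G\le0$ is symmetric. Thus, coordinatewise,
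\begin{equation}\label{eq:couple}
Z\ge Z^0\ \text{ if }P\st Q,\qquad Z\le Z^0\ \text{ if }Q\st P .
\end{equation}

\paragraph{Step 2: the null distribution.}
We use the following inequality of \citet{talagrand96}. If $X$ has independent coordinates in $[-1,1]$, $f$ is convex and $\kappa$-Lipschitz, and $M$ is a median of $f(X)$, then $\PP(|f(X)-M|\ge t)\le4e^{-t^2/(16\kappa^2)}$.

Let $X$ be the vector of fair signs with $Z^0=TX$, and let $f(x)=\|(Tx)^+\|$. This function is convex and $\sqrt8$-Lipschitz, and $V^0=f(X)^2-f(-X)^2$. The variables $f(X)$ and $f(-X)$ have the same law, so
\[
M^2\le2\E f(X)^2=\E\|Z^0\|^2=2\sum_{b=1}^n\frac1b\le2\log(en).
\]
Take $t=\sqrt{128\lambda}$. If both $f(X)$ and $f(-X)$ are within $t$ of $M$, then $|V^0|\le4t(M+t)\le q$. Also, $W^0$ is a linear form in $X$ whose coefficients have squared norm at most $8$, so Hoeffding's inequality applies to it. We obtain
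\begin{equation}\label{eq:null}
\PP(|V^0|>q)\le8e^{-\lambda},\qquad \PP(W^0>4\sqrt\lambda)\le e^{-\lambda}.
\end{equation}
Together with \eqref{eq:couple}, this proves (a).

\paragraph{Step 3: a variance bound.}
For all $P,Q$ and every deterministic $w\ge0$,
\begin{equation}\label{eq:var}
\operatorname{Var}\langle w,Z\rangle\le64\|w\|^2 .
\end{equation}
This is a version of the variance inequality of \citet{hajek68}, and we include a proof. Write $\langle w,Z\rangle=\sum_ta_t\sigma_{(t)}$ with $a=T^\top w$. Then $\|a\|^2\le8\|w\|^2$, and $a_t$ is nonincreasing in $t$ because $w\ge0$.

Replace one pair $(U_i,\sigma_i)$ by an independent copy, so that its rank changes from $r$ to $r'$. The points in between shift by one rank. By monotonicity of $a$, the sum changes by at most
\[
|a_r|+|a_{r'}|+|a_r-a_{r'}|\le2|a_r|+2|a_{r'}| .
\]
Each of $r,r'$ is uniform on $\{1,\dots,n\}$, so the mean squared change is at most $16\|a\|^2/n$. The Efron--Stein inequality bounds the variance by $8\|a\|^2$, which gives \eqref{eq:var}.

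\paragraph{Step 4: the signal.}
Suppose $P\lr Q$ and put $\mu=\E Z$. By \eqref{eq:couple}, $\mu\ge0$. Let $b<n$. Given the order statistic $U_{(b+1)}=u$, the $b$ smaller points form a uniform sample on $(0,u)$. Therefore
\[
\E A_b=\E\big[G(U_{(b+1)})/U_{(b+1)}\big]\ge\E\, m^+(U_{(b+1)}),
\]
since $m$ is nonincreasing and $G\ge0$. By Markov's inequality, $U_{(b+1)}\le2(b+1)/n$ with probability at least $1/2$. Extend $m^+$ by zero on $[1,\infty)$. Then
\[
\sum_{b<n}(\E A_b)^2\ge\frac14\sum_{b=1}^{n-1}m^+\Big(\frac{2(b+1)}n\Big)^2
\ge\frac n8\int_{4/n}^\infty(m^+)^2\ge\frac n8\int_0^1(m^+)^2-\frac12 .
\]
Reversing the order and the signs gives the same bound for $A'$, with $m^-$ in place of $m^+$. By \eqref{eq:gaps},
\begin{equation}\label{eq:signal}
\|\mu\|^2\ge nh^2/8-1 .
\end{equation}

\paragraph{Step 5: the power.}
For $z\ge z_0$ we have $z|z|-z_0|z_0|=\int_{z_0}^z2|x|\,dx\ge(z-z_0)^2/2$. So in case (b), \eqref{eq:couple} yields the pathwise inequality
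\[
V\ge V^0+\tfrac12\|Z-Z^0\|^2 .
\]
The variable $\langle\mu,Z-Z^0\rangle$ has mean $\|\mu\|^2$. By \eqref{eq:var}, its standard deviation is at most $(8+\sqrt8)\|\mu\|\le11\|\mu\|$. Chebyshev's inequality and Cauchy--Schwarz give $\|Z-Z^0\|\ge\|\mu\|/2$, except with probability at most $484/\|\mu\|^2$.

If $C_0$ is large enough, \eqref{eq:signal} implies $\|\mu\|^2\ge200q\ge10^6$. By \eqref{eq:null}, we then have $V\ge-q+25q>q$, except with probability at most $484\cdot10^{-6}+8e^{-10}<10^{-3}$. This proves (b).

For (c), note that $\sum_{b<n}bA_b=\sum_{s\ne t}\sigma_s\mathbf 1\{U_s<U_t\}$. By \eqref{eq:gaps}, its mean is
\[
n(n-1)\int_0^1m(u)(1-u)\,du=n(n-1)\Delta/2 .
\]
Thus $\E W\ge\Delta\sqrt n/4\ge4\sqrt\lambda+300$ for large $C_0$. Since $\operatorname{Var}W\le64$, Chebyshev's inequality proves (c). \qed

\section{Proof of Theorem \ref{thm:upper}}

Call $k\ne*$ \emph{resolved at level $j$} if the pair $(P_*,P_k)$ satisfies the hypothesis of Lemma~\ref{lem:duel}(b) or (c) with parameters $(n_j,\lambda_j)$. Let $D_j$ be the number of unresolved configurations at level $j$. This number is deterministic.

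\begin{lemma}\label{lem:run}
Consider one run of Algorithm~\ref{alg:oss} on an instance in $\mathcal S$. Let $\mathcal G$ be the event that $*$ is never removed. Then $\PP(\mathcal G^c)\le\delta/1000$ and
\[
\E[\tau\mathbf 1_{\mathcal G}]\le C\Big(Kn_0+\sum_{j\ge0}n_jD_j\Big).
\]
\end{lemma}

\begin{proof}
Between consecutive rounds at the same level, $|S|-1$ is at least halved. So each level has at most $\log_2(2K)$ rounds. In each round, at most one duel can remove $*$, and it uses fresh evaluations. By Lemma~\ref{lem:duel}(a),
\[
\PP(\mathcal G^c)\le\sum_{j\ge0}9e^{-\lambda_j}\log_2(2K)=9e^{-10}\delta\pi^2/6\le\delta/1000 .
\]

Call a round \emph{ripe} if, at its start, $*\in S$ and at least $99\%$ of $S\setminus\{*\}$ is resolved at the current level. Condition on the history before a ripe round. A pull of $*$ in line 4 has mean at least $0.99\cdot0.999>0.989$. So with probability at least $0.99$, a pull of the leader has mean at least $0.979$. The expected fraction of challenged configurations that survive line 5 is therefore at most $0.01+0.021$. By Markov's inequality, the level increases with probability at most $0.062<1/16$. A round with $*\in S$ that is not ripe starts with $|S|-1\le100D_j$.

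Let $X_j$ be the value of $|S|-1$ on entering level $j$, if that level is entered with $*\in S$, and let $X_j=0$ otherwise. On that event, the rounds of level $j$ start with $|S|-1$ at most $X_j,X_j/2,X_j/4,\dots$. We distinguish whether the last round of the level is ripe, and obtain
\[
\E X_{j+1}\le100D_j+\frac1{16}\sum_{i\ge0}2^{-i}\,\E X_j=100D_j+\frac18\E X_j .
\]
Multiply by $n_{j+1}=2n_j$ and sum over $j<J$. Rearranging and letting $J\to\infty$ gives
\[
\sum_jn_j\E X_j\le\frac43\Big(Kn_0+200\sum_jn_jD_j\Big).
\]
A round at level $j$ costs at most $Cn_j(|S|-1)$ evaluations. Hence $\tau\mathbf 1_{\mathcal G}\le C\sum_jn_jX_j$, and the lemma follows.
\end{proof}

Now let $n_0=2$ and let the instance be in $\mathcal L$. Write $\ell=\ell(H,\delta)$ and $\psi=\psi(H,\delta)$, and note that $\log\psi\le C\ell$. Suppose that $k$ is unresolved at level $j$ and that $n_jh_k^2=y\psi$ with $y\ge1$. Then $2^{j+1}=n_j\le y\psi H$. Since $K\le H+1$,
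\[
\lambda_j\le C\ell\log(ey),\qquad \log(en_j)\le C\big(\ell+\log(4H)\big)\log(ey).
\]
As $k$ is unresolved,
\begin{equation}\label{eq:y}
y\psi<C_0\big(\lambda_j+\sqrt{\lambda_j\log(en_j)}\big)\le C\psi\log(ey),
\end{equation}
which forces $y\le C$. So $k$ is unresolved only when $n_j\le C\psi/h_k^2$. Summing a geometric series for each $k$ gives $\sum_jn_jD_j\le CH\psi$.

For an instance in $\mathcal S$, put $\ell'=\ell(H_\Delta,\delta)$. If $k$ is unresolved and $n_j\Delta_k^2=y\ell'$ with $y\ge1$, the same estimate gives $y\ell'<C_0\lambda_j\le C\ell'\log(ey)$. Hence $\sum_jn_jD_j\le CH_\Delta\ell'$.

Let $R$ denote $H\psi$ in the first case and $H_\Delta\ell'$ in the second. Replacing $\delta$ by $2^{-i}\delta$ multiplies $R$ by at most $1+i$. So run $i$ of OSS$(\delta)$ satisfies
\[
\E[\tau_i\mathbf 1_{\mathcal G_i}]\le C(1+i)R,\qquad \PP(\mathcal G_i^c)\le2^{-i}\delta/1000 .
\]
Almost surely there is a first index $I$ for which $\mathcal G_I$ holds, and $\tau\le2^I\tau_I$. By independence of the runs,
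\[
\E\tau\le\sum_{i\ge1}2^i\,C(1+i)R\cdot1000^{-(i-1)}\le CR .
\]
In particular $\tau<\infty$ almost surely. A wrong answer requires some $\mathcal G_i^c$, which has probability at most $\delta$. \qed

\section{Proof of Proposition \ref{prop:oracle}}

We use the standard fact that two laws with affinity $\rho=\int\sqrt{dP\,dQ}$ are at total variation distance at most $\sqrt{1-\rho^2}$. Affinities multiply over independent coordinates.

Let the oracle first relabel the configurations uniformly at random. It is then equivariant under permutations, and its performance under a fixed assignment equals its average performance. Let $N_k$ be the number of evaluations of $k$. Fix $k\ne*$ and put $t=\lfloor1/(144h_k^2)\rfloor$.

Let $\nu$ be the law of the table of all losses in which the entries of $k$ after the first $t$ are replaced by draws from $P_*$. Let $\nu'$ be obtained from $\nu$ by exchanging the rows $*$ and $k$. These laws differ in $2t$ independent entries, so their total variation distance is at most $\sqrt{4th_k^2}\le1/6$.

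The events $E=\{\hat k=*,\,N_k\le t\}$ and $E'=\{\hat k=k,\,N_*\le t\}$ are disjoint. Equivariance gives $\nu(E)=\nu'(E')\le\nu(E')+1/6$, so $\nu(E)\le7/12$. No replaced entry is read on $E$, so $E$ has the same probability under the true instance. Therefore $\PP(N_k>t)\ge2/3-7/12=1/12$, and
\[
\E N_k\ge\frac{t+1}{12}\ge\frac1{1728h_k^2}.
\]
Summing over $k$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

Let $P_0$ be uniform on $(0,1)$. We hide a few steps of a decreasing density among many quantile scales. The calculation is a second-moment argument of the kind used in sparse signal detection \citep{baraud02,wei19}.

\begin{lemma}\label{lem:hide}
Let $1\le s\le d$ be integers and let $0<\varepsilon\le4^{-d-1}$. There is a random law $P_J$, taking finitely many values, with the following properties.
\begin{enumerate}
\item[(i)] $P_J\lr P_0$, $\ \varepsilon/12\le h^2(P_J,P_0)\le3\varepsilon/2$, and $\int(dP_J/dP_0)^2dP_0\le1+3\varepsilon$.
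\item[(ii)] For $n\le s/(3\varepsilon)$, the density $\Lambda_n$ of the mixture $\E_JP_J^{\otimes n}$ with respect to $P_0^{\otimes n}$ satisfies $\E_0\Lambda_n^2\le\exp(4s^2/d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le j\le d$, put $p_j=4^{-j}$ and
\[
\varphi_j(u)=\frac{\mathbf 1\{u\le p_j\}-p_j}{\sqrt{p_j(1-p_j)}} .
\]
These functions are nonincreasing and have mean zero and norm one in $L^2(P_0)$. They satisfy $|\varphi_j|\le2^j$ and $0\le\langle\varphi_j,\varphi_k\rangle\le2^{-|j-k|}$.

Take $s$ disjoint blocks in $\{1,\dots,d\}$, each of length $v=\lfloor d/s\rfloor\ge d/(2s)$. Let $J$ contain one uniformly chosen index from each block, independently. Give $P_J$ the density $1+g_J$, where $g_J=\sqrt{\varepsilon/s}\sum_{j\in J}\varphi_j$. Then $|g_J|\le1$ and $\varepsilon\le\|g_J\|^2\le3\varepsilon$. Since
\[
h^2(P_J,P_0)=\frac12\int\frac{g_J^2}{(1+\sqrt{1+g_J})^2}\,dP_0,
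\]
property (i) follows.

Let $J'$ be an independent copy of $J$, and put $x_j=\frac13\sum_{k\in J'}2^{-|j-k|}$. Then $0\le x_j\le1$ and $\sum_jx_j\le s$. As $n\varepsilon/s\le1/3$,
\[
\E_0\Lambda_n^2=\E\big(1+\langle g_J,g_{J'}\rangle\big)^n\le\E\exp\Big(\sum_{j\in J}x_j\Big).
\]
Condition on $J'$, and use $e^x\le1+2x$ on $[0,1]$ in each block. The last expectation is at most $\exp(2s/v)\le\exp(4s^2/d)$.
\end{proof}

We now apply the lemma at several sample sizes, in the manner of \citet{farrell64}. Give configuration $1$ the law $P_J$, configuration $2$ the law $P_0$, and all others the uniform law on $(2,3)$. This instance is in $\mathcal L$. Since $K\le4^d$,
\[
2/(3\varepsilon)\le H\le13/\varepsilon .
\]
We use the scales $\varepsilon_i=4^{-d-1}d^{-2i}$ for $1\le i\le r:=\lfloor\sqrt d\rfloor$. Take $d_0\ge400$ large enough that all of them give $4^d\le H\le5^d$.

An oracle can evaluate every configuration once and keep the two with losses below $1$. It then applies the likelihood ratio test to $t$ new losses of one of them. Its error is at most $(1-h_2^2)^t$, which proves the last claim of the theorem.

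Let $\QQ$ denote probability when configurations $1$ and $2$ both have law $P_0$. Letting $\varepsilon\to0$ in the instance above shows that $\QQ(\tau\le n,\hat k\ne1)\le\delta$ for each $n$. The same holds with $2$ in place of $1$. Hence
\begin{equation}\label{eq:stop}
\QQ(\tau<\infty)\le2\delta .
\end{equation}

\paragraph{Case 1: $\log(1/\delta)\le d$.}
Put $\lambda=\log(r/(9\delta))$ and $s=\min\{d,\lfloor\sqrt{d\lambda}/2\rfloor\}\ge1$. Let $t_0=0$ and $t_i=\lfloor s/(3\varepsilon_i)\rfloor$. Let $\bar\PP_i$ denote probability at scale $\varepsilon_i$, averaged over $J$.

Suppose that, for every $i$, we had $\E\tau\le t_i/4$ on all instances at scale $\varepsilon_i$. Then $\bar\PP_i(\tau\le t_i)\ge3/4$. The laws of the first $t_{i-1}$ losses of configuration $1$ under $\bar\PP_i$ and $\QQ$ are at total variation distance at most $\sqrt{3t_{i-1}\varepsilon_i}\le d^{-1/2}$. By \eqref{eq:stop},
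\[
\bar\PP_i(\tau\le t_{i-1})\le2\delta+d^{-1/2}\le1/4 .
\]
So the event $E_i=\{t_{i-1}<\tau\le t_i\}$ has $\bar\PP_i(E_i)\ge1/2$. It depends on configuration $1$ only through its first $t_i$ losses. Cauchy--Schwarz and Lemma~\ref{lem:hide}(ii) give
\[
\QQ(E_i)\ge\tfrac14e^{-4s^2/d}\ge\tfrac14e^{-\lambda}=\frac{9\delta}{4r}.
\]
The $r$ events $E_i$ are disjoint, which contradicts \eqref{eq:stop}.

Hence some instance has $\E\tau>t_i/4\ge cHs$. Here $\lambda$ and $\ell(H,\delta)$ have the same order, and both are at most $Cd$. Also, $d$ and $\log(4H)$ have the same order. Thus $s\ge c\sqrt{d\lambda}\ge c\,\psi(H,\delta)$.

\paragraph{Case 2: $\log(1/\delta)>d$.}
Now $\psi(H,\delta)\le C\log(1/\delta)$. Fix any instance at scale $\varepsilon_1$ with $s=1$. We may assume $\E\tau<\infty$. Put $t=\lceil2\E\tau\rceil$, so that $\PP(\tau\le t)\ge1/2$. Cauchy--Schwarz, Lemma~\ref{lem:hide}(i) and \eqref{eq:stop} give $1/4\le2\delta e^{3t\varepsilon_1}$. Hence $\E\tau\ge cH\log(1/\delta)$. \qed

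\section{Proof of Theorem \ref{thm:budget}}

(a) On the instances in question, Proposition~\ref{prop:oracle} gives $K-1\le H\le1728B$. Put
\[
\psi=\sqrt{\log(4B)\log\log(4K)},
\]
so that $\log\log(4K)\le C\psi\le C\log(4B)$. Run Algorithm~\ref{alg:oss} once, with $\delta=1/10$ and $n_0=\max\{2,\lceil B\psi/K\rceil\}$.

Suppose that $k$ is unresolved at level $j$ and that $n_jh_k^2=y\psi$ with $y\ge1$. Then $n_j\le1728y\psi B$ and $2^j\le1728yK$. Consequently
\[
\lambda_j\le C\log\log(4K)\log(ey),\qquad \log(en_j)\le C\log(4B)\log(ey).
\]
So \eqref{eq:y} holds, and $y\le C$. Lemma~\ref{lem:run} now gives $\E[\tau\mathbf 1_{\mathcal G}]\le C_1B\psi$ for an absolute constant $C_1$. Stop the run after $\lceil200C_1B\psi\rceil$ evaluations, and answer arbitrarily if it has not finished. The error probability is at most $10^{-4}+1/200<0.01$.

(b) Let one configuration have the law $P_J$ of Lemma~\ref{lem:hide} and all others the law $P_0$. A likelihood ratio test on $\lceil C/\varepsilon\rceil$ losses distinguishes $P_J$ from $P_0$ with both errors at most $1/4$. An oracle can apply median elimination to the outcomes of repeated tests. It then errs with probability at most $0.01$ and has budget at most $C_2K/\varepsilon$, for an absolute constant $C_2$.

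Choose $\varepsilon=C_2K/B$, $d=\lfloor\log_4(1/\varepsilon)\rfloor-1$, $s=\lfloor\sqrt d/20\rfloor$ and $n=\lfloor s/(3\varepsilon)\rfloor$. If $B\ge CK^2$ with $C$ large, then $s\ge1$ and $Kn/100\ge cB\sqrt{\log B}$. By Lemma~\ref{lem:hide}(ii), the mixture of $P_J^{\otimes n}$ is within total variation distance $\frac12\sqrt{e^{0.01}-1}<0.06$ of $P_0^{\otimes n}$.

Consider a policy with budget at most $Kn/100$, and run it with all laws equal to $P_0$. At least $K-1-K/100\ge0.49K$ configurations are evaluated at most $n$ times and are not returned. So for some $i$, the event $\{N_i\le n,\ \hat k\ne i\}$ has probability at least $0.49$. If configuration $i$ is given the law $P_J$ instead, this event has probability at least $0.43$ on average over $J$. Some value of $J$ therefore gives the required instance. \qed

\section{Proof of Proposition \ref{prop:st}}

Let $N\ge1$ be the budget and put $\gamma=1/(100N)$. Let $P$ be the empirical law of $M$ independent uniform points in $(0,1)$, and let $Q$ be that of $M$ further independent uniform points in $(\gamma,1+\gamma)$. Their supports are almost surely disjoint, so one evaluation suffices for an oracle. By the Glivenko--Cantelli theorem, $P\st Q$ with probability tending to one as $M\to\infty$.

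Averaged over the points, the joint law of $N$ draws from $P$ and $N$ draws from $Q$ converges in total variation to that of independent draws from the two uniform laws. Indeed, the probability of drawing some point twice tends to zero. For the uniform laws, the two assignments to the configurations are at total variation distance at most $2N\gamma=0.02$. So the error of the policy, averaged over the points and the assignment, is at least $0.49-o(1)$. For large $M$, it exceeds $0.4$ on some realization that lies in $\mathcal S$ and has disjoint supports. \qed

\end{document}
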